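\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\CD}{\mathcal D}
\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\defn}[1]{\textbf{#1}}
\DeclareMathOperator{\dist}{dist}

\title{Classical Regularization Suffices When the Marginal Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
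Structural risk minimization (SRM) scores each hypothesis in advance and returns the lowest-scoring one that fits the sample. It is known to fail on some learnable multiclass problems. \citet{ADDST25} proposed a remedy for learners that are given the marginal distribution of the unlabeled data. Their main theorem states that, for finite domains and label sets, a randomized learner which regularizes over \emph{distributions} of hypotheses has expected error at most twice the optimum. We ask whether this relaxation is needed, and show that it is not. Given the marginal, the sample size, and any learner, there is an ordinary regularizer whose deterministic SRM has at most twice that learner's expected error on every target. The factor 2 is tight, and an analogous bound holds with high probability. Up to an arbitrarily small additive term, these bounds extend to arbitrary domains with finitely many labels, as conjectured in that work. For infinite label sets we obtain a factor of 7 using twice as many examples, provided the class is separable under the disagreement metric.

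For classification we also remove the regularizer's dependence on the sample size. On countable domains and label sets, a class of DS dimension $d$ has, for each marginal, a single regularizer with sample complexity $O((d+\log(1/\delta))/\epsilon)$ for all $\epsilon$ and $\delta$. This matches the optimal distribution-free rate of improper learning. Finally, we show that our separability assumption cannot be dropped.
\end{abstract}

\section{Introduction}

This paper concerns the following question about the form of optimal learners.

\begin{quote}
\begin{center}
\emph{If the distribution of unlabeled data is known, can one learn optimally \\
by returning the first consistent hypothesis on a fixed list?}
\end{center}
\end{quote}

Such a rule is the realizable form of structural risk minimization (SRM), with a hypothesis's position on the list serving as its complexity. It is deterministic and proper, it interpolates the data, and it uses labels only to strike hypotheses off the list. When the marginal is unknown, these restrictions are costly. Some learnable multiclass problems have no proper learner \citep{DS14}, and some properly learnable problems have no SRM learner \citep{ADSSTW26}.

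\citet{ADDST25} study the \emph{distribution-fixed} model, in which the learner is told the marginal $\CD$. Properness alone is then easy to obtain, by rounding a predictor to a nearby hypothesis. Their main result, Theorem~3.9 of that paper, concerns the form of the learner. For a finite domain, a finite label set, and a bounded metric loss, it provides a \emph{distributional} SRM whose worst-case expected error is within a factor 2 of optimal. That learner is randomized, and its regularizer scores probability distributions over the class. The regularizer is constructed separately for each sample size. The authors conjecture an extension to infinite spaces and ask for a high-probability version.

Our first result is that classical regularization already achieves the factor 2 (Theorem~\ref{thm:finite}). The comparison holds target by target against any given learner, and it has a high-probability counterpart at the same sample size. With an arbitrarily small additive term, it holds on every domain, provided the label set is finite. The proof assigns a potential to each ordering of the class and shows that moving a poorly served target to the front lowers the potential.

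With infinitely many labels the potential can be infinite, and the moves need not terminate. We then build the list in finite stages. This works for every class that is separable under the disagreement metric, and in particular for every countable class. The price is a factor 7 in the error and a factor 2 in the sample size (Theorem~\ref{thm:separable}). We do not know whether the sharp constant of the finite case persists here.

In both results the regularizer depends on the sample size. Our third result removes this dependence for classification, at the cost of only a constant factor in the distribution-free rate (Theorem~\ref{thm:single} and Corollary~\ref{cor:DS}). One list, determined by the class and the marginal, attains error $O((d+\log(1/\delta))/n)$ for every sample size $n$ and confidence parameter $\delta$, where $d$ is the DS dimension. The additional idea is to move a target only as far forward as the relevant sample size requires, so that smaller samples are barely affected.

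We finish with two obstructions. No proper learner can improve the factor 2 of our first result. Without separability, every real-valued regularizer can fail on a problem that is exactly learnable from one example.

\subsection{Related Work}

\paragraph{Regularization and proper learning.}
The closest result to ours is the theorem of \citet{ADDST25} described above. Theorem~\ref{thm:finite} implies it, by a different argument (see Remark~\ref{rem:source}). Earlier, \citet{ADDST24} obtained near-optimal deterministic learners by ordering the vertices of one-inclusion graphs. Their regularizers depend on the unlabeled sample and on the test point, so the resulting learners are generally improper. Dependence on the test point alone is insufficient \citep{Hou26,ADSSTW26}. \citet{ADSSTW26} also give sufficient conditions for SRM learnability when the marginal is unknown, and characterize the learners that are exactly representable as SRMs. Even in binary classification, proper learners that do not know the marginal can be suboptimal by a logarithmic factor \citep{BHMZ20}. The optimal improper multiclass rate is due to \citet{Pab26}, using the learner of \citet{ACSZ23}.

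\paragraph{Learning with a known marginal.}
\citet{BI91} study learning under a fixed marginal by minimizing empirical error over a cover chosen for the desired accuracy. Their bounds depend on covering numbers, which can be infinite for learnable multiclass problems. \citet{DS11} analyze fixed-marginal binary classification as a zero-sum game. More recently, \citet{DP26} ask how well a learner that is not given the marginal can compete with one that is. We keep the marginal available and ask how simple the learner can be.

\paragraph{Techniques.}
Several of our tools have classical antecedents. Potential analyses of move-to-front are familiar from list updating \citep{ST85}. Our use of the triangle inequality follows Observation~3.5 of \citet{ADDST25}, which they credit to Tosca Lechner. Building an infinite order from finite closed pieces resembles the treatment of coloring numbers by \citet{EH66}. Lemma~\ref{lem:owner} is akin to a bound for stable compression schemes of size one \citep{BHMZ20}, and we combine it with Le Cam's two-point argument. The comparison of sample sizes in \eqref{eq:miss} is the block argument of \citet{BT87}.

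\section{Preliminaries}

\subsection{Notation}

The indicator of a statement $E$ is written $[E]$, and $\E[Z;E]$ abbreviates $\E[Z\cdot[E]]$. We fix a probability distribution $\CD$ on a measurable space $\CX$. The symbols $\P_n$ and $\E_n$ refer to a draw of $\bx=(x_1,\dots,x_n)\sim\CD^n$. For functions $g,h$ on $\CX$, we write $g\equiv_\bx h$ if $g(x_i)=h(x_i)$ for all $i$.

\subsection{Learning Theory}

Let $\CY$ be a \defn{label set}, $\CH\subseteq\CY^\CX$ a nonempty \defn{hypothesis class}, and $\ell\colon\CY^2\to[0,1]$ a metric. The \defn{error} of a predictor $g$ on a target $h$, and their \defn{disagreement}, are respectively
\[
\dist(g,h)=\E_{x\sim\CD}\,\ell(g(x),h(x)),\qquad \rho(g,h)=\CD\{x:g(x)\ne h(x)\}.
\]
The two coincide for the 0-1 loss. Learning is realizable throughout: a \defn{learner} $A$ receives $S_h(\bx)=(x_i,h(x_i))_{i\le n}$ for some $h\in\CH$ and returns a predictor. It may be randomized and improper. Its expected error and its failure probability at accuracy $\epsilon$ are
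\[
R_n(A,h)=\E\,\dist\big(A(S_h(\bx)),h\big),\qquad
R_n^\epsilon(A,h)=\P\big(\dist(A(S_h(\bx)),h)>\epsilon\big),
\]
where the randomness is over $\bx\sim\CD^n$ and the learner's coins. We assume that the level sets, pairwise agreement sets, and pairwise losses of hypotheses are measurable. We also assume that the error of any learner used as a benchmark is a random variable.

All learners and regularizers may depend on $\CD$. Applying our results to each $\CD$ separately gives worst-case guarantees in the distribution-fixed model.

\begin{definition}
A \defn{regularizer} is a map $\psi\colon\CH\to\R_{\ge0}$. An \defn{SRM learner} for $\psi$ returns, on each realizable sample, a minimizer of $\psi$ among the hypotheses consistent with that sample.
\end{definition}

Our guarantees hold however ties are broken, and our regularizers all have the following form.

\begin{definition}
A \defn{ranking} is a finite or infinite sequence $\Lambda=(g_1,g_2,\dots)$ of distinct hypotheses. Its regularizer is $\psi_\Lambda(g_i)=1-2^{-i}$, with $\psi_\Lambda=1$ on all other hypotheses. A set or sequence of hypotheses \defn{hits} $h$ on $\bx$ if it contains some $g\equiv_\bx h$, and otherwise it \defn{misses} $h$. We write $\Lambda(h,\bx)$ for the first $g\equiv_\bx h$ in $\Lambda$, and set $\Lambda(h,\bx)=\bot$ if there is none.
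\end{definition}

The function $\psi_\Lambda$ attains its minimum on every nonempty set. Whenever $\Lambda$ hits $h$, every SRM learner for $\psi_\Lambda$ returns $\Lambda(h,\bx)$. When it misses, we simply bound the error by 1. Under the 0-1 loss, these learners are exactly the minimizers of empirical error plus $\psi_\Lambda/n$.

\begin{definition}
The class $\CH$ is \defn{separable} if it has a countable subset that is dense under $\rho$.
\end{definition}

Countable classes are separable. So is every class for which $\CY$ is countable and the $\sigma$-algebra of $\CX$ is countably generated. Indeed, the finitely valued functions with level sets in a countable generating algebra are then dense among all measurable functions, and separability passes to subspaces. Note that a countable dense set hits every $h\in\CH$ almost surely, because $\P_n(g\not\equiv_\bx h)\le n\rho(g,h)$.

\section{Proper Learning Through Classical Regularization}

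We use a benchmark learner $A$ only through the cost it incurs on each sample. To treat expected error and failure probability together, we let $(\varphi,c)$ denote either of the pairs
\begin{align}
\varphi(z)&=z, & c_g(\bx)&=\E_A\,\dist\big(A(S_g(\bx)),g\big),\label{eq:cost1}\\
\varphi(z)&=[z>2\epsilon], & c_g(\bx)&=\P_A\big(\dist(A(S_g(\bx)),g)>\epsilon\big),\label{eq:cost2}
\end{align}
where the subscript $A$ refers to the learner's coins. Thus $\E_nc_h$ equals $R_n(A,h)$ or $R_n^\epsilon(A,h)$. If $g\equiv_\bx h$, then $A$ sees the same sample under both targets. In either case the triangle inequality therefore gives
\begin{equation}\label{eq:pair}
g\equiv_\bx h\quad\Longrightarrow\quad \varphi(\dist(g,h))\le c_g(\bx)+c_h(\bx).
\end{equation}
It is thus enough to find a ranking under which, for every target, the selected hypothesis costs no more on average than the target itself.

\paragraph{Finite label sets.}
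Given any integrable costs $c_g\colon\CX^n\to\R_{\ge0}$, put $c_\bot=0$ and define the \defn{potential} of a finite ranking $L$ by
\begin{equation}\label{eq:potential}
\Phi(L)=\E_n\sum_{g\in L}c_g(\bx)\,[L(g,\bx)=g].
\end{equation}
The following identity underlies all of our positive results.

\begin{lemma}\label{lem:move}
Let $h\in\CH$, and let $Q$ be a possibly empty initial segment of $L$ that does not contain $h$. Form $L'$ by placing $h$ immediately after $Q$, deleting its old occurrence if it has one. Then
\[
\Phi(L')-\Phi(L)=\E_n\big[c_h(\bx)-c_{L(h,\bx)}(\bx);\ Q\text{ misses }h\big].
\]
\end{lemma}
\begin{proof}
Fix $\bx$. The sum in \eqref{eq:potential} has one term for each equivalence class of $\equiv_\bx$ that meets $L$, namely the cost of its first member. The move preserves the relative order of all hypotheses other than $h$, so only the term for the class of $h$ can change. If $Q$ hits $h$, that class has the same first member before and after the move. Otherwise, its term changes from $c_{L(h,\bx)}(\bx)$ to $c_h(\bx)$.
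\end{proof}

For infinite classes we also need a finite list from which to start. Say that a set $F$ of functions \defn{covers} $h$ on $\bx$ if for each $i$ there is an $f\in F$ with $f(x_i)=h(x_i)$. The function $f$ may depend on $i$, so covering is weaker than hitting.

\begin{lemma}\label{lem:hit}
Let $F$ be a finite set of hypotheses or constant functions, let $n\ge1$, and let $\eta>0$. There is a finite $W\subseteq\CH$ such that $\P_n(F\text{ covers }h\text{ and }W\text{ misses }h)\le\eta$ for all $h\in\CH$.
\end{lemma}
\begin{proof}
For finite $W$, let $\Gamma(W)$ be the expected number of distinct vectors $(g(x_1),\dots,g(x_n))$ with $g\in W$ covered by $F$ on $\bx$. Then $\Gamma(W)\le|F|^n$. Adding to $W$ an $h$ that violates the conclusion increases $\Gamma$ by more than $\eta$. Starting from $W=\emptyset$, this can happen only finitely many times.
\end{proof}

\begin{theorem}[Classical regularization]\label{thm:finite}
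Let $\CX$ be arbitrary, and suppose that $\CH$ or $\CY$ is finite. Fix a learner $A$, a sample size $n$, and $\eta>0$.
\begin{enumerate}
\item There is a regularizer whose SRM learners $B$ all satisfy
\[ R_n(B,h)\le 2R_n(A,h)+\eta\qquad\text{for every }h\in\CH. \]
\item For each $\epsilon>0$, there is a regularizer whose SRM learners $B$ all satisfy
\[ R_n^{2\epsilon}(B,h)\le 2R_n^\epsilon(A,h)+\eta\qquad\text{for every }h\in\CH. \]
\end{enumerate}
If $\CH$ is finite, both statements hold with $\eta=0$ and an injective regularizer.
\end{theorem}
\begin{proof}
Use \eqref{eq:cost1} for the first statement and \eqref{eq:cost2} for the second. If $\CH$ is finite, choose a ranking $L$ of the whole class that minimizes $\Phi$. Fix $h$ and write $T=L(h,\bx)$. Moving $h$ to the front cannot lower the potential, so Lemma~\ref{lem:move} with $Q=\emptyset$ gives $\E_nc_T\le\E_nc_h$. By \eqref{eq:pair},
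\[
\E_n\,\varphi(\dist(T,h))\le\E_nc_T+\E_nc_h\le2\,\E_nc_h .
\]

Now let $\CY$ be finite. The constant functions cover every hypothesis, so Lemma~\ref{lem:hit} provides a finite ranking that misses each $h$ with probability at most $\eta/2$. As long as placing some $h\in\CH$ at the front lowers $\Phi$ by more than $\eta/2$, do so. The potential is initially finite and always nonnegative, so this process stops at a finite ranking $L$. No member is ever dropped, so $L$ still misses each $h$ with probability at most $\eta/2$. Lemma~\ref{lem:move} gives $\E_nc_T\le\E_nc_h+\eta/2$. The quantity to be bounded is therefore at most
\[
\E_n\big[\varphi(\dist(T,h));\ T\ne\bot\big]+\P_n(T=\bot)\le2\,\E_nc_h+\eta.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:source}
To recover Theorem~3.9 of \citet{ADDST25}, take $\CX$ and $\CY$ finite, let $A$ be minimax optimal for $\CD$, and extend $\psi$ linearly to distributions over $\CH$. The unique consistent minimizer is the point mass on $L(h,\bx)$.

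This also bypasses a gap in their proof. Their Lemma~3.8 identifies a mixture of Bayesian learners with the Bayesian learner for the mixed prior, which is not valid in general. For example, take the priors $(\frac12,0,\frac12)$ and $(0,1,0)$ on three hypotheses, and a sample that excludes only the third. The average of the two posteriors is $(\frac12,\frac12,0)$, whereas the posterior of the average prior is $(\frac13,\frac23,0)$.
\end{remark}

\paragraph{Infinite label sets.}
When $\CY$ is infinite, there may be no finite list that hits all targets with good probability. We will instead concatenate infinitely many finite lists. The difficulty is that each list could contribute its own share of error. To prevent this, we account separately for samples on which the selected hypothesis displays a label that it was the first to introduce.

\begin{definition}
A \defn{birth order} on a countable set of hypotheses is an enumeration $f_1,f_2,\dots$ of that set. The hypothesis $f_i$ \defn{owns} $x\in\CX$ if $f_i(x)\ne f_j(x)$ for all $j<i$. It is an \defn{owner} on $\bx$ if it owns at least one coordinate of $\bx$.
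\end{definition}

The birth order will generally differ from the ranking. The next lemma controls consistent owners regardless of how they are ranked.

\begin{lemma}\label{lem:owner}
Fix a birth order, a target $h\in\CH$, and integers $0\le m<n$. Suppose that numbers $a_i\ge0$ satisfy $a_i(1-\rho(f_i,h))^m\le\beta$ for all $i$. Then
\[
\sum_i a_i\,\P_n\big(f_i\equiv_\bx h\text{ and }f_i\text{ is an owner}\big)\le\frac{\beta n}{n-m}.
\]
\end{lemma}
\begin{proof}
Let $O_i$ be the set of points that $f_i$ owns and at which it agrees with $h$. Put $p_i=\CD(O_i)$, $s_i=\sum_{j>i}p_j$, and $\rho_i=\rho(f_i,h)$. For $j>i$, the hypothesis $f_i$ disagrees with $h$ throughout $O_j$. Hence the sets $O_i$ are disjoint and $s_i\le\rho_i$. The $i$th probability in the sum equals
\begin{align*}
(1-\rho_i)^n-(1-\rho_i-p_i)^n
&=\int_0^{p_i}n(1-\rho_i-z)^{n-1}\,dz\\
&\le(1-\rho_i)^m\int_{s_i}^{s_i+p_i}n(1-z)^{n-m-1}\,dz .
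\end{align*}
The intervals $(s_i,s_i+p_i)$ are disjoint subsets of $[0,1]$. Multiplying by $a_i$ and summing gives at most $\beta\int_0^1n(1-z)^{n-m-1}dz=\beta n/(n-m)$.
\end{proof}

The remaining samples are handled by the following proposition. Its proof applies Lemma~\ref{lem:move} to one finite list at a time, and appears in Appendix~\ref{app:stages}. We allow costs at all sample sizes, and an arbitrary initial segment $P$, for later use in Theorem~\ref{thm:single}.

\begin{proposition}\label{prop:stages}
Let $\CH$ be separable, let $\eta>0$, and let $\nu$ assign a positive integer to each nonempty finite subset of $\CH$. For all $n\ge1$ and $g\in\CH$, let $c_g\colon\CX^n\to[0,M_n]$ be measurable, where $M_n<\infty$, and suppose that $\sum_n\E_nc_g<\infty$ for each $g$. Then there exist
\begin{itemize}
\item a ranking $\Lambda$ whose members are dense in $\CH$, and a birth order on its members, and
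\item nonempty finite initial segments $F_1\subseteq F_2\subseteq\cdots$ of $\Lambda$, and integers $N_k\ge\nu(F_k)$ with $N_{k+1}\ge2N_k$,
\end{itemize}
such that for every $h\in\CH$ and every finite, possibly empty, initial segment $P$ of $\Lambda$,
\begin{equation}\label{eq:stages}
\sum_n\E_n\big[c_T;\ P\text{ misses }h,\ T\text{ is not an owner}\big]
\le\eta+\sum_n\big(2+\kappa_P(n)\big)\,\E_n\big[c_h;\ P\text{ misses }h\big].
\end{equation}
Here $T=\Lambda(h,\bx)$ and $\kappa_P(n)=|\{k:F_k\not\subseteq P\text{ and }N_k<n\}|$.
\end{proposition}

\begin{theorem}[Separable classes]\label{thm:separable}
Let $\CX$ and $\CY$ be arbitrary and let $\CH$ be separable. Fix a learner $A$, sample sizes $m\ge1$ and $n\ge2m$, and $\eta>0$. There is a regularizer whose SRM learners $B$ all satisfy
\[ \sup_{h\in\CH} R_n(B,h)\le7\sup_{h\in\CH} R_m(A,h)+\eta . \]
For each $\epsilon>0$, there is also a regularizer whose SRM learners $B$ all satisfy
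\[ \sup_{h\in\CH} R_n^{2\epsilon}(B,h)\le7\sup_{h\in\CH} R_m^\epsilon(A,h)+\eta . \]
\end{theorem}
\begin{proof}
Define $(\varphi,c)$ on $\CX^n$ by \eqref{eq:cost1} or \eqref{eq:cost2}, running $A$ on the first $m$ examples only. Set the costs at all other sample sizes to zero, and let $v=\sup_g\E_nc_g$. Apply Proposition~\ref{prop:stages} with $\nu\equiv n$ and $P=\emptyset$, so that $\kappa_P(n)=0$. For any target $h$, inequalities \eqref{eq:pair} and \eqref{eq:stages} give
\[
\E_n\big[\varphi(\dist(T,h));\ T\text{ is not an owner}\big]\le(2v+\eta)+v .
\]
The conclusion of \eqref{eq:pair} holds as soon as $g$ and $h$ agree on the first $m$ coordinates. Taking expectations, we find that $\varphi(\dist(g,h))(1-\rho(g,h))^m\le2v$ for all $g\in\CH$. Lemma~\ref{lem:owner} now gives
\[
\E_n\big[\varphi(\dist(T,h));\ T\text{ is an owner}\big]\le\frac{2vn}{n-m}\le4v .
\]
Since $\Lambda$ hits $h$ almost surely, adding the two bounds proves the theorem.
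\end{proof}

In particular, suppose that some distribution-fixed learner reaches accuracy $\epsilon/2$ with failure probability $\delta/8$ from $m$ examples. Then a deterministic SRM reaches accuracy $\epsilon$ with failure probability $\delta$ from $2m$ examples.

\paragraph{One regularizer for all sample sizes.}
A natural way to serve all sample sizes is to add their potentials, giving equal weight to each dyadic range of $n$. However, a move that helps in one range then incurs a cost in every other range. We localize this cost in two ways. Smaller samples are protected by inserting the target behind an initial segment that usually hits it on such samples. Larger samples are protected by ranking only the members of nested nets. We stop charging a member once the error scale falls well below the resolution of its net.

\begin{theorem}[A single regularizer]\label{thm:single}
Let $\CH$ be separable and let $\ell$ be the 0-1 loss. Let $K\ge1$ and let $d\ge1$ be an integer. Suppose that for all integers $n\ge1$ and $t\ge d$ there is a learner $A_{n,t}$ with
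\begin{equation}\label{eq:rate}
R_n^{Kt/n}(A_{n,t},h)\le e^{-t}\qquad\text{for every }h\in\CH .
\end{equation}
Then there is one regularizer with the following property. For every $n\ge1$, every $\delta\in(0,1)$, and every target in $\CH$, each of its SRM learners has error at most
\[ C\cdot\frac{d+\ln(1/\delta)}{n} \]
with probability at least $1-\delta$. The constant $C$ depends only on $K$.
\end{theorem}
\begin{proof}
Throughout, $\dist=\rho$, and implied constants depend only on $K$.

\medskip\noindent\emph{Step 1: the ranking.}
Choose sets $G_1\subseteq G_2\subseteq\cdots\subseteq\CH$ such that $G_i$ is maximal among sets whose pairwise distances exceed $2^{-i}$. Each $G_i$ is countable by separability, and every hypothesis is within $2^{-i}$ of a member of $G_i$. Let $G=\bigcup_iG_i$. For $g\in G$, put $r_g=2^{-i}$, where $i$ is least with $g\in G_i$. Distinct $g,g'\in G$ then satisfy $\rho(g,g')>\min(r_g,r_{g'})$.

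For $g\in G$ and $\bx\in\CX^m$, define
\[
b_g^{m,u}(\bx)=\P_{A_{m,u}}\Big(\rho\big(A_{m,u}(S_g(\bx)),g\big)>\frac{Ku}{m}\Big),\qquad
c_g(\bx)=\frac1m\sum_{u=d}^{m}e^{u/4}\,[mr_g\le32Ku]\;b_g^{m,u}(\bx).
\]
For each $m$, these costs are bounded uniformly in $g$. By \eqref{eq:rate} we have $\E_mb_g^{m,u}\le e^{-u}$, so
\[
\sum_m\E_mc_g\le\sum_{u\ge1}e^{-3u/4}\sum_{m\le32Ku/r_g}\frac1m<\infty .
\]
Apply Proposition~\ref{prop:stages} to the class $G$, with $\eta=1$ and $\nu(F)=1+\lceil 8\ln|F|/\min_{g\in F}r_g\rceil$. Our regularizer is $\psi_\Lambda$, regarded as a function on $\CH$.

Let $x_1,x_2,\dots$ be i.i.d.\ from $\CD$. For a target $h\in G$, write $T_m=\Lambda(h,(x_1,\dots,x_m))$. Steps 2--4 will show that for all $n\ge1$, all integers $t\ge d$, and all $h\in G$ with $r_h\ge e^{-t}/(2n)$,
\begin{equation}\label{eq:shell}
\P\big(2\epsilon<\rho(T_n,h)\le4\epsilon\big)=O(e^{-t/5}),\qquad\text{where }\epsilon=Kt/n .
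\end{equation}
Fix such $n,t,h$, and call the event in \eqref{eq:shell} $E$. We may assume that $2\epsilon<1$, and hence that $t<n$.

\medskip\noindent\emph{Step 2: choosing an initial segment.}
Let $P'$ be the shortest initial segment of $\Lambda$ that hits $h$ on $n$ points with probability at least $e^{-t}$. It is finite because $\Lambda$ hits $h$ almost surely. Let $F$ be the largest $F_k$ with $N_k<n$, or the empty set if there is none. Let $P$ be the longer of $P'$ and $F$. Call $g\in G$ \emph{isolated} if $\rho(g,h)\le r_g/4$. We first bound three parts of $E$.
\begin{itemize}
\item \emph{$T_n$ is isolated.} If $g\ne g'$ are isolated and $r_g\ge r_{g'}$, then $\rho(g,h)>r_{g'}-\rho(g',h)\ge3\rho(g',h)$. Among the isolated hypotheses at distance more than $2\epsilon$ from $h$, the $j$th closest is therefore at distance more than $2\epsilon j$. The probability that any of them is consistent is at most $\sum_{j\ge1}e^{-2tj}\le e^{-t}$.
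\item \emph{$T_n\in P'$.} Without its last member, $P'$ hits $h$ with probability less than $e^{-t}$. If the last member is at distance more than $2\epsilon$ from $h$, it is consistent with probability at most $e^{-t}$.
\item \emph{$T_n\in F$ and $T_n$ is not isolated.} Each candidate $g$ satisfies $\rho(g,h)>\max(2\epsilon,r_g/4)\ge\epsilon+r_g/8$. Since $n>\nu(F)$, it is consistent with probability at most $e^{-t}/|F|$.
\end{itemize}
Let $U$ be the part of $E$ on which $T_n$ is not isolated and $P$ misses $h$ on $x_1,\dots,x_n$. We have shown that $\P(E)\le4e^{-t}+\P(U)$.

\medskip\noindent\emph{Step 3: the cost behind $P$.}
Put $Z_m=\E_m[c_{T_m};\ P\text{ misses }h,\ T_m\text{ is not an owner}]$ and $Z=\sum_mZ_m$. We show that $Z=O(t^2)$ by estimating the right side of \eqref{eq:stages}.

First let $m\le n$. Since $F\subseteq P$, we have $\kappa_P(m)=0$. If $P$ hits $h$ on $n$ points, then it does so on each of $\lfloor n/m\rfloor$ disjoint blocks of $m$ points. These blocks are independent, so $\P_m(P\text{ hits }h)^{\lfloor n/m\rfloor}\ge e^{-t}$. Consequently,
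\begin{equation}\label{eq:miss}
\P_m(P\text{ misses }h)\le\frac{t}{\lfloor n/m\rfloor}\le\frac{2tm}{n}.
\end{equation}
By Cauchy--Schwarz, $\E_m[b_h^{m,u};\ P\text{ misses }h]\le e^{-u/2}\sqrt{2tm/n}$. The sizes $m\le n$ thus contribute at most
\[
2\sum_{m\le n}\frac1m\sqrt{\frac{2tm}{n}}\;\sum_{u\ge1}e^{-u/4}=O(\sqrt t).
\]

Next let $m>n$. Each $k$ counted by $\kappa_P(m)$ has $n\le N_k<m$, so $\kappa_P(m)\le1+\log_2(m/n)$. Because $r_h\ge e^{-t}/(2n)$, the term indexed by $u$ in $c_h$ vanishes unless $m\le nJ_u$, where $J_u=64Kue^t$. The sizes $m>n$ thus contribute at most
\[
\sum_{u\ge1}e^{-3u/4}\sum_{n<m\le nJ_u}\frac{3+\log_2(m/n)}{m}
\le\sum_{u\ge1}e^{-3u/4}(3+\log_2J_u)\ln J_u=O(t^2).
\]

\medskip\noindent\emph{Step 4: errors persist.}
There are at least $1/(8\epsilon)$ integers $m$ with $n\le m\le n+1/(8\epsilon)$, and all of them are at most $2n$. Choose one for which $Z_m\le8\epsilon Z$. Condition on $x_1,\dots,x_n$, and suppose that $U$ occurs. Then $T_n$ agrees with $h$ on $x_{n+1},\dots,x_m$ with probability at least $1-4\epsilon(m-n)\ge1/2$, and in that case $T_m=T_n$. On $U$ we also have $r_{T_n}<4\rho(T_n,h)\le16\epsilon$. Hence the event
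\[
U'=\big\{\rho(T_m,h)>2\epsilon,\quad mr_{T_m}\le32Kt,\quad P\text{ misses }h\text{ on }x_1,\dots,x_m\big\}
\]
has probability at least $\P(U)/2$.

Apply Lemma~\ref{lem:owner} with the sizes $\lfloor m/2\rfloor<m$ and with $a_i=[\rho(f_i,h)>2\epsilon]$. It shows that the part of $U'$ on which $T_m$ is an owner has probability at most
\[
2(1-2\epsilon)^{\lfloor m/2\rfloor}\le2e^{-\epsilon(m-1)}\le4e^{-t}.
\]
On $U'$ we have $\rho(T_m,h)>2Kt/m$, and also $d\le t\le m$. Thus \eqref{eq:pair} and the definition of the costs give
\[
1\le b_h^{m,t}+b_{T_m}^{m,t}\le b_h^{m,t}+me^{-t/4}c_{T_m}.
\]
Integrating this over the remaining part of $U'$, we obtain
\[
\tfrac12\P(U)\le\P(U')\le5e^{-t}+me^{-t/4}Z_m\le5e^{-t}+16Kt\,e^{-t/4}Z=O(t^3e^{-t/4}).
\]
This proves \eqref{eq:shell}.

\medskip\noindent\emph{Step 5: arbitrary targets.}
Fix $h^*\in\CH$, a sample size $n$, and an integer $t\ge d$. Choose $i$ with $e^{-t}/(2n)\le2^{-i}\le e^{-t}/n$, and then $h\in G_i$ with $\rho(h,h^*)\le2^{-i}$. Since $r_h\ge2^{-i}$, the bound \eqref{eq:shell} applies to $h$ with each of $t,2t,4t,\dots$. Summing gives $\P(\rho(T_n,h)>2Kt/n)=O(e^{-t/5})$.

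The targets $h$ and $h^*$ produce the same sample except with probability at most $e^{-t}$, and $\rho(h,h^*)\le1/n$. The error on $h^*$ therefore exceeds $3Kt/n$ with probability at most $C_0e^{-t/5}$, for some $C_0\ge1$ depending only on $K$. Take $t=\max\{d,\lceil5\ln(C_0/\delta)\rceil\}$.
\end{proof}

\citet[Corollary~1.1]{Pab26} proves the following for arbitrary label sets. Every class of DS dimension $d$ has a learner that, on every realizable distribution, has error at most $\epsilon$ with probability at least $1-\delta$ whenever $n\ge9.64\,(d+\log(2/\delta))/\epsilon$. Setting $\delta=e^{-t}$ with $t\ge d\ge1$ gives \eqref{eq:rate} with an absolute constant $K$.

\begin{corollary}\label{cor:DS}
Let $\CX$ and $\CY$ be countable, and let $\CH$ have finite DS dimension $d\ge1$. For every marginal $\CD$ there is a regularizer, depending only on $\CH$ and $\CD$, whose SRM learners have sample complexity
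\[ O\left(\frac{d+\log(1/\delta)}{\epsilon}\right) \]
under $\CD$ and the 0-1 loss, for all $\epsilon,\delta\in(0,1)$. The implied constant is absolute.
\end{corollary}

Countability is used only to ensure that $\CH$ is separable and that the benchmark learner is measurable. The corollary holds whenever these two conditions do.

\section{Obstructions to Stronger Guarantees}

We now show that two features of our results are necessary. The first is the factor 2 in Theorem~\ref{thm:finite}. It is already forced by properness, so neither randomization nor distributional regularization can reduce it.

\begin{proposition}
For every $n\ge1$ and $\alpha<2$, there are a finite binary class $\CH$, a marginal $\CD$, and a learner $A$ such that every randomized proper learner $B$ satisfies
\[ \max_{h\in\CH} R_n(B,h)>\alpha\max_{h\in\CH} R_n(A,h). \]
\end{proposition}
\begin{proof}
Let $\CX=\{0,1,\dots,N\}$, and let $\CH$ consist of the functions $h_i(x)=[x=i]$ for $1\le i\le N$. Give mass $1-\gamma$ to the point $0$ and mass $\gamma/N$ to each other point. The learner $A$ that always returns the zero function has error $\gamma/N$ on every target.

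With probability $(1-\gamma)^n$, the sample consists of $n$ copies of $(0,0)$. On that sample, $B$ returns some $h_i$ with probability at most $1/N$. Distinct hypotheses are at distance $2\gamma/N$, so
\[ R_n(B,h_i)\ge(1-\gamma)^n\Big(1-\frac1N\Big)\frac{2\gamma}{N}. \]
Take $\gamma$ small and $N$ large.
\end{proof}

The second feature is separability, which cannot be omitted from Theorem~\ref{thm:separable} or Theorem~\ref{thm:single}.

\begin{theorem}
Let $\CD$ be uniform on $[0,1]$ and let $\ell$ be the 0-1 loss. There is a class $\CH$ with the following properties.
\begin{enumerate}
\item A proper learner identifies every target almost surely from one example.
\item For every regularizer $\psi$ and every $n\ge1$, there is a target such that, on almost every sample of size $n$, either $\psi$ has no consistent minimizer or some consistent minimizer has error 1.
\end{enumerate}
\end{theorem}
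\begin{proof}
We construct the labels by recursion over the countable ordinals. Level 0 contains the single label $\emptyset$. Each later level contains all sequences $y=((p_i,I_i))_{i\ge1}$ in which the $p_i$ are labels from earlier levels and the $I_i$ are pairwise disjoint finite subsets of $[0,1]$. Let $\CY$ be the union of the levels. A countable set of countable ordinals has a countable upper bound, so every sequence of this form with $p_i\in\CY$ is itself a label. It is distinct from each of its entries $p_i$.

For such a label $y$, let $h_y$ equal $p_i$ on $I_i$ for each $i$, and equal $y$ elsewhere. Let $h_\emptyset$ be constantly $\emptyset$, and put $\CH=\{h_y:y\in\CY\}$. Each $h_y$ equals $y$ outside a countable set. Thus the first observed label almost surely names the target, and distinct hypotheses are at distance 1.

Suppose that the second property fails for some $\psi$ and $n$. For $p\in\CY$, let $V_p\subseteq[0,1]^n$ be the set of $\bx$ such that $h_p$ is the unique minimizer of $\psi$ consistent with $S_{h_p}(\bx)$. By our supposition, no $V_p$ is null. Every nonempty set of reals has a countable cofinal subset. We may therefore choose $p_1,p_2,\dots$, possibly with repetitions, so that each value of $\psi$ is at most some $\psi(h_{p_i})$.

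Choose $\bx^{(i)}\in V_{p_i}$ successively, and let $I_i$ be its set of coordinates. We require that $I_i$ avoid $I_1\cup\dots\cup I_{i-1}$ and that $h_{p_i}=p_i$ on $I_i$. This is possible because the requirements exclude only a null set. Put $y=((p_i,I_i))_{i\ge1}$. For each $i$, the hypothesis $h_y$ differs from $h_{p_i}$ but agrees with it on $\bx^{(i)}$. Hence $\psi(h_y)>\psi(h_{p_i})$ for all $i$, contradicting the choice of the $p_i$.
\end{proof}

\section{Conclusion}

Knowledge of the marginal makes classical regularization a general learning principle for separable classes. With finitely many labels, a deterministic SRM competes with any learner on every target, at the best factor available to proper learners. With infinitely many labels, it remains optimal up to constant factors in error and sample size. In classification, one ranking of the hypotheses attains the optimal distribution-free rate at all sample sizes and confidence levels.

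Several questions remain open. We do not know whether Theorem~\ref{thm:separable} holds with factor 2 and no additional examples, or whether Theorem~\ref{thm:single} extends to general metric losses. Our results also do not settle the case of uncountably many labels on a finite domain. Finally, our constructions need not be computationally efficient, and it would be interesting to find explicit optimal rankings for natural classes.

\appendix

\section{Omitted proofs}

\subsection{Proof of Proposition~\ref{prop:stages}}\label{app:stages}

\begin{proof}
Fix a dense sequence $e_1,e_2,\dots$ in $\CH$, allowing repetitions. Put $\eta_k=2^{-k-1}\eta$, $F_0=\emptyset$, $W_1=\emptyset$, and $N_0=1$. Stage $k$ produces a finite list $L_k$ disjoint from $F_{k-1}$, and $F_k$ is $F_{k-1}$ followed by $L_k$. A hypothesis is born when it first enters a list. The points it owns are determined at that moment and never change.

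\medskip\noindent\emph{Stage $k$.}
Start with a list $L$ of the members of $(W_k\cup\{e_k\})\setminus F_{k-1}$, born in any order. Give each hypothesis $g$ born in this stage the reduced costs
\[
\tilde c_g(\bx)=c_g(\bx)\,[g\text{ is not an owner on }\bx]\,[F_{k-1}\text{ misses }g\text{ on }\bx].
\]
For a hypothesis that is not yet born, define $\tilde c$ as though it were the next to be born. Let $\Phi(L)$ be the sum over $n$ of the potentials \eqref{eq:potential} for these costs. It is finite because $L$ is finite and $\sum_n\E_nc_g<\infty$ for each $g$.

As long as some move from Lemma~\ref{lem:move}, with $h\in\CH\setminus F_{k-1}$, lowers $\Phi$ by more than $\eta_k$, perform that move. Births do not change the reduced costs of existing members, so Lemma~\ref{lem:move} applies to every move. Since $\Phi\ge0$, the process stops after finitely many moves. Call the resulting list $L_k$.

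Set $N_k=\max\{\nu(F_k),2N_{k-1}\}$. For a target $h$, let $B_k$ be the event that $F_k$ covers $h$ and $F_{k+1}$ misses $h$. Apply Lemma~\ref{lem:hit} to $F_k$ for each $n\le N_k$, with sufficiently small tolerance, and let $W_{k+1}$ be the union of the resulting sets. Because $F_{k+1}$ will contain $W_{k+1}$, this ensures that
\begin{equation}\label{eq:B}
\sum_{n\le N_k}M_n\,\P_n(B_k)\le\eta_k\qquad\text{for every }h\in\CH .
\end{equation}

Let $\Lambda$ be the concatenation of $L_1,L_2,\dots$. It contains every $e_k$, so its members are dense. Each stage has finitely many births, so the births define a birth order on $\Lambda$.

\medskip\noindent\emph{The contribution of one stage.}
Fix $h$ and $P$. Let $E_k$ be the event that $F_k$ covers $h$ and $F_{k-1}$ misses $h$. We claim that whenever $F_k\not\subseteq P$,
\begin{equation}\label{eq:onestage}
\sum_n\E_n\big[c_T;\ T\in L_k,\ P\text{ misses }h,\ T\text{ is not an owner}\big]
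\le\eta_k+\sum_n\E_n\big[c_h;\ P\text{ misses }h,\ E_k\big].
\end{equation}
If $h\in F_{k-1}\cup P$, the left side is zero. Otherwise, let $Q=P\cap L_k$. This is an initial segment of $L_k$ that does not contain $h$. Since $P$ and $F_k$ are both initial segments of $\Lambda$, we have $P\subseteq F_k$, and thus $F_{k-1}\cup Q=F_{k-1}\cup P$. By the stopping rule and Lemma~\ref{lem:move},
\[
\sum_n\E_n\big[\tilde c_{L_k(h,\bx)};\ Q\text{ misses }h\big]\le\eta_k+\sum_n\E_n\big[\tilde c_h;\ Q\text{ misses }h\big].
\]
The left side equals that of \eqref{eq:onestage}. Indeed, $T\in L_k$ exactly when $F_{k-1}$ misses $h$ and $L_k$ hits $h$, and in that case $T=L_k(h,\bx)$.

On the right side we have $\tilde c_h\le c_h\,[E_k]$. To see this, note that if $h\in L_k$, then $F_k$ always covers $h$. If instead $h$ is unborn at the end of stage $k$, then it fails to be an owner exactly when $F_k$ covers it. Finally, on $E_k$ the segment $Q$ misses $h$ if and only if $P$ does. This proves \eqref{eq:onestage}.

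\medskip\noindent\emph{Summing over stages.}
Fix $n$ and $\bx\in\CX^n$. We claim that
\begin{equation}\label{eq:count}
\sum_{k:\,F_k\not\subseteq P}[E_k]\le\kappa_P(n)+2+\sum_{k\ge1:\,N_k\ge n}[B_k].
\end{equation}
The indices with $N_k<n$ contribute at most $\kappa_P(n)$. Let $k_0\ge1$ be the least index such that $N_{k_0}\ge n$ and $F_{k_0}$ covers $h$. If there is no such index, nothing else contributes. Otherwise, all remaining contributions come from $k\ge k_0$. If $k\ge k_0+2$ and $E_k$ holds, then $F_{k-2}$ covers $h$ while $F_{k-1}$ misses $h$. Thus $B_{k-2}$ holds, and $N_{k-2}\ge n$. The indices $k_0$ and $k_0+1$ account for the term 2, proving \eqref{eq:count}.

If $F_k\subseteq P$ and $P$ misses $h$, then $T\notin L_k$. Summing \eqref{eq:onestage} over all $k$ with $F_k\not\subseteq P$ therefore bounds the left side of \eqref{eq:stages}. By \eqref{eq:count}, the bound $c_h\le M_n$, and \eqref{eq:B}, the resulting sum is at most
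\[
\sum_n\big(2+\kappa_P(n)\big)\,\E_n\big[c_h;\ P\text{ misses }h\big]+2\sum_{k\ge1}\eta_k .
\]
Since $2\sum_{k\ge1}\eta_k=\eta$, this proves \eqref{eq:stages}.
\end{proof}

\end{document}
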